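# Off-diagonal ranks of symmetric factors of hierarchical matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ symmetric positive-definite hierarchically off-diagonal low-rank matrix with $\kappa$ levels and off-diagonal rank $p$. We study how small the off-diagonal ranks of a matrix $W$ can be if $\|A-WW^T\|\le\epsilon\|A\|$. Put $\Lambda=\min\{\kappa,\log_2(1/\epsilon)\}$. Up to an additive term $\mathcal O(p\log\kappa)$, the worst-case answer is of order $p\Lambda$, with no assumption on conditioning. At fixed accuracy, rank $\mathcal O(p\log\log n)$ therefore always suffices, although the Cholesky factor and the square root can have numerical rank of order $p\log n$. For bounded condition number, and up to the same additive term, the worst case lies between $p\Lambda/4$ and $(p+1)\Lambda/4$. It rises to $p\Lambda$ if $W$ must be triangular after a reordering of siblings. For exact factors of arbitrary shape and conditioning, it equals $\frac12\lceil p/2\rceil\kappa+\mathcal O(p\log\kappa)$.

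**Key words.** Symmetric factorization, HODLR matrix, rank growth, Cholesky factorization, canonical correlations, lower bounds.

## 1. Introduction

This article asks how much of the structure of a hierarchical matrix can be inherited by a symmetric factor. A symmetric positive-definite (SPD) banded matrix has a Cholesky factor of the same bandwidth, and hierarchically semi-separable matrices also admit structured Cholesky factorizations [12]. For Hierarchically Off-Diagonal Low-Rank (HODLR) matrices, Ambikasaran, O'Neil and Singh [1] compute a factorization $A=WW^T$ in $\mathcal O(n\log^2n)$ operations. Their $W$ is not triangular, and it is delivered as a product with one matrix per level. Any $WQ$ with $Q$ orthogonal serves equally well for sampling or whitening. It is natural to ask whether one of these factors is itself a HODLR matrix of small rank.

Rank growth has been a concern since hierarchical arithmetic was introduced [7, 8]. The standard bound for the exact inverse or Cholesky factor of a HODLR matrix is the rank multiplied by the number of levels; see [10, Section 4] for the inverse. In practice the blocks are recompressed, and complexity estimates assume that the ranks stay small [9]. For finite element matrices, approximability of the triangular factors has been proved using elliptic regularity [3, 6]. Multilevel factor models [11] have a structured rectangular factor by definition. We are not aware of an earlier bound that improves on rank times depth for all SPD-HODLR matrices, or of a lower bound that applies to all symmetric factors.

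To state the results, let $n=2^\kappa n_0$ with $\kappa\ge2$ and $n_0\ge p\ge1$. Bisect the index set $\kappa$ times, and identify the nodes of the resulting tree with their index sets. The root has depth $0$. We write $a'$ for the sibling of $a$, $a^c$ for its complement, and $W[a,b]$ for a submatrix. The *HODLR rank* of $W$ is
$$h(W)=\max_a\operatorname{rank}W[a,a'].$$
With $\|\cdot\|$ the Euclidean or spectral norm, and $0\le\epsilon\le1/2$, define
$$q(A,\epsilon)=\min\{h(W):W\in\mathbb R^{n\times n},\ \|A-WW^T\|\le\epsilon\|A\|\}.$$
Define $q_\triangle(A,\epsilon)$ in the same way, but require one of $W[a,a']$, $W[a',a]$ to vanish for every pair of siblings. Such a $W$ is block triangular after some siblings are swapped.

**Theorem 1.1.** *Let $\Lambda=\min\{\kappa,\log_2(1/\epsilon)\}$. All implied constants below are absolute.*

*(a) Every SPD matrix $A$ with $h(A)\le p$ and condition number $\chi$ satisfies*
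$$\begin{aligned}
q(A,\epsilon)&\le(p+1)\Lambda+\mathcal O(p\log\kappa),\\
q(A,\epsilon)&\le\tfrac{p+1}4\Lambda+\mathcal O(p\log(\kappa\chi)),\\
q_\triangle(A,\epsilon)&\le p\Lambda+\mathcal O(p\log(\kappa\chi)).
\end{aligned}$$

*(b) For each $\kappa,p,\epsilon$ there is an SPD matrix with $h(A)\le p$ and $\chi\le3$ for which*
$$q(A,\epsilon)\ge\tfrac p4\Lambda-\mathcal O(p\log2\Lambda),\qquad q_\triangle(A,\epsilon)\ge p\Lambda-\mathcal O(p\log2\Lambda).$$

*(c) The maximum of $q(A,0)$ over all SPD matrices with $h(A)\le p$ is $\frac12\lceil p/2\rceil\kappa+\mathcal O(p\log\kappa)$.*

Thus no choice of factor avoids rank growth in exact arithmetic. At fixed accuracy, a suitable choice reduces the dependence on the depth from $\kappa$ to $\log\kappa$. Table 1 compares the possibilities.

**Table 1.** Worst-case HODLR rank, omitting terms $\mathcal O(p\log\kappa)$. A dagger marks an additional term $\mathcal O(p\log\chi)$.

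| Factor | Accuracy | Lower bound | Upper bound |
|---|---|---|---|
| Cholesky, given order | blocks truncated at $\|A\|^{1/2}/100$ | $p\kappa$ | $p\kappa$ |
| Triangular, best sibling order | $\epsilon$ | $p\Lambda$ | $p\Lambda$ † |
| Arbitrary | $\epsilon$ | $p\Lambda/4$ | $(p+1)\Lambda/4$ †, and $(p+1)\Lambda$ |
| Arbitrary | exact | $\frac12\lceil p/2\rceil\kappa$ | $\frac12\lceil p/2\rceil\kappa$ |

The mechanism is as follows. Each of the $p$ directions that couple two siblings must be charged to one of them, where it perturbs the blocks below. A unit vector can be large on only a few nodes of any level, so the charges can be arranged to accumulate slowly. Without triangularity, the charges can be divided between the two siblings, and each perturbed block can be divided between the two off-diagonal positions. Each division saves a factor of about two.

The article is organized as follows. Section 2 contains two lemmas on a single level of the hierarchy. Section 3 constructs the factors. Section 4 gives the matrices that establish the lower bounds. Section 5 lists the questions that remain open.

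## 2. Splitting a low-rank coupling

In this section we work in a finite-dimensional real inner product space with norm $|\cdot|$. The orthogonal projector onto $M$ is $\Pi_M$, and $\oplus$, $\ominus$ denote orthogonal sums and complements. We use principal vectors [4] and the direct rotation of Davis and Kahan [5].

### 2.1. Dividing the coupling between two subspaces

**Lemma 2.1.** *Let $M_1,M_2$ be subspaces, let $t\ge0$, and suppose that at most $r$ of their principal cosines exceed $t$. There is a decomposition $M_1+M_2=J_1\oplus J_2$ such that, for $\{i,j\}=\{1,2\}$:*

1. *$J_i=\Pi_{J_i}M_i$;*
2. *$|\Pi_{J_j}x|\le|\Pi_{M_j}x|$ for $x\in M_i$;*
3. *the restriction of $\Pi_{J_j}$ to $M_i$ has at most $\lceil r/2\rceil$ singular values above $t$.*

*Proof.* Let $y_k\in M_1$ and $z_k\in M_2$ be principal vectors for the nonzero cosines $\rho_1\ge\rho_2\ge\cdots$. Then $M_1+M_2$ is the orthogonal sum of $M_1\cap M_2^\perp$, $M_2\cap M_1^\perp$ and the spaces $\operatorname{span}(y_k,z_k)$. Put the first two summands in $J_1$ and $J_2$, respectively.

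For odd $k$, put $y_k-\rho_kz_k$ in $J_1$ and $z_k$ in $J_2$. For even $k$, put $y_k$ in $J_1$ and $z_k-\rho_ky_k$ in $J_2$. Then $\Pi_{J_2}y_k$ equals $\rho_kz_k$ for odd $k$ and vanishes for even $k$. Likewise $\Pi_{J_1}z_k$ equals $\rho_ky_k$ for even $k$ and vanishes for odd $k$. All three claims follow. ∎

### 2.2. Adjusting a decomposition by a small rotation

**Lemma 2.2.** *Let $K=K_1\oplus K_2$, let $J_1,J_2\subseteq K$ be mutually orthogonal, and let $0<\theta<1$. Suppose that $|\Pi_{K_j}x|\le\frac\theta8|x|$ for $x\in J_i$ and $\{i,j\}=\{1,2\}$. There is an orthogonal map $Q$ of $K$ such that $K_i^+=QK_i$ contains $J_i$, $\|\Pi_{K_i^+}-\Pi_{K_i}\|\le\theta$, and*
$$|\Pi_{K_i}(Q^{-1}x-x)|\le\theta\big(|\Pi_{K_j}x|+|\Pi_{K_j^+}x|\big)\qquad(x\in K).\tag{2.1}$$

*Proof.* Put $J=J_1\oplus J_2$ and $H=K\ominus J$, and define
$$R=\Pi_{K_1}-\Pi_{K_2},\qquad\tilde R=\Pi_{J_1}-\Pi_{J_2}+\Pi_HR\Pi_H.$$
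The self-adjoint map $E=R-\tilde R$ satisfies $\|E\Pi_{J_i}\|\le\theta/4$ and $\Pi_HE\Pi_H=0$. Hence $E=E\Pi_J+\Pi_JE\Pi_H$ has norm at most $\theta$.

By Weyl's inequality, $\tilde R$ has $\dim K_1$ eigenvalues within $\theta$ of $1$ and $\dim K_2$ eigenvalues within $\theta$ of $-1$. Let $K_1^+\supseteq J_1$ and $K_2^+\supseteq J_2$ be the corresponding invariant subspaces. The map $\Pi_{K_1^+}-\Pi_{K_2^+}$ is within $\theta$ of $\tilde R$, and so within $2\theta$ of $R$. This gives the bound on the projectors.

Consequently, $K$ is the orthogonal sum of $K_1\cap K_1^+$, $K_2\cap K_2^+$ and a number of planes. In each plane, the axes lying in $K_1^+,K_2^+$ arise from those lying in $K_1,K_2$ by rotation through an acute angle $\phi$ with $\sin\phi\le\theta$. Let $Q$ perform these rotations and fix the two intersections.

If $x$ and $Q^{-1}x$ have coordinates $(x_1,x_2)$ and $(x_1^+,x_2^+)$ in one plane, then
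$$x_1^+-x_1=\tan(\phi/2)(x_2+x_2^+),\qquad x_2^+-x_2=-\tan(\phi/2)(x_1+x_1^+).$$
Since $\tan(\phi/2)\le\theta$ and $|\Pi_{K_j}Q^{-1}x|=|\Pi_{K_j^+}x|$, we obtain (2.1). ∎

## 3. Symmetric factors of HODLR matrices

Throughout this section $A$ is SPD, $h(A)\le p$ and $\|A\|=1$. We use the following notation.

- $A_w=A[w,w]$, and $U[w]$ consists of the rows of $U$ indexed by $w$.
- Vectors in $\mathbb R^w$ are extended by zero to $\mathbb R^n$.
- $\nu_\tau(G)$ is the number of eigenvalues of a symmetric matrix $G$ that exceed $\tau$.
- For a given factor $W$, we put $G_w=W[w,w^c]W[w,w^c]^T$.
- Sums over $a\supseteq w$ run over nodes other than the root.

For $\epsilon>0$ we set $t=\epsilon/(3\kappa)$. Let $A=WW^T$, and discard from every block $W[a,a']$ the singular values that are at most $t$. The parts discarded on one level occupy disjoint rows and columns. The result $\tilde W$ therefore satisfies $\|W-\tilde W\|\le\kappa t$, and so $\|A-\tilde W\tilde W^T\|\le\epsilon$. *It suffices to construct an exact factor whose sibling blocks have few singular values above $t$.*

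### 3.1. Allocating the coupling directions

The following lemma uses an exponential potential, a device familiar from load balancing [2].

**Lemma 3.1.** *Let $s\ge1$ and $\tau_1,\tau_2>0$. Suppose that each non-root node $a$ carries vectors $u_{a,1},\dots,u_{a,s}\in\mathbb R^a$ of norm at most $1$. Call $(a,i)$ $\tau$-heavy at a node $w\subseteq a$ if $\|u_{a,i}[w]\|^2>\tau/\kappa$.*

*One can partition $\{1,\dots,s\}=S_a\sqcup S_{a'}$ for every pair of siblings so that, for every $w$ and $\tau\in\{\tau_1,\tau_2\}$, at most*
$$\tfrac{s+1}2\log_2(1+2\kappa^3/\tau)$$
*pairs $(a,i)$ with $a\supseteq w$ and $i\in S_a$ are $\tau$-heavy at $w$.*

*Proof.* We choose the sets from the root downwards. Let $\ell_\tau(w)$ count the pairs allocated so far that are $\tau$-heavy at $w$. Put $\beta=4^{1/(s+1)}$ and
$$\Phi(a)=2\kappa^2+\sum_{\tau\in\{\tau_1,\tau_2\}}\tau\sum_{w\subseteq a}\big(\beta^{\ell_\tau(w)}-1\big).$$
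A pair is $\tau$-heavy at no more than $\kappa/\tau$ nodes of each depth, and so at no more than $\kappa^2/\tau$ nodes in all. Since $\beta^{\ell+1}-1=\beta(\beta^\ell-1)+(\beta-1)$, adding one index to $S_a$ multiplies $\Phi(a)$ by at most $\beta$.

Suppose that the children $a,a'$ of $v$ are to be treated next. At this moment
$$\Sigma:=\Phi(a)+\Phi(a')\le\Phi(v)+2\kappa^2.$$
Let $s_a\ge0$ be the largest integer with $\beta^{s_a}\Phi(a)\le\Sigma$, and define $s_{a'}$ likewise. Then
$$\beta^{s_a+s_{a'}+2}\,\Phi(a)\Phi(a')>\Sigma^2\ge4\Phi(a)\Phi(a'),$$
so $s_a+s_{a'}\ge s$. Give at most $s_a$ indices to $a$ and at most $s_{a'}$ to $a'$. Both new potentials are at most $\Sigma$.

By induction, $\Phi(w)\le2\kappa^2(\kappa+1)$ just after $S_w$ is chosen. At that moment $\ell_\tau(w)$ has its final value, and $\tau(\beta^{\ell_\tau(w)}-1)\le2\kappa^3$. ∎

We apply the lemma to the canonical directions of the sibling blocks. Whitened blocks of this kind are also the basis of the preconditioners in [13, 14]. The SVD of $A_a^{-1/2}A[a,a']A_{a'}^{-1/2}$ gives
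$$A[a,a']=\sum_{i=1}^p\sigma_iu_{a,i}u_{a',i}^T,\qquad u_{b,i}^TA_b^{-1}u_{b,j}=\delta_{ij}\quad(b=a,a'),\tag{3.1}$$
where the numbers $0\le\sigma_i<1$ depend on the pair of siblings. In particular, $\sum_iu_{a,i}u_{a,i}^T\preceq A_a$, and $\|u_{a,i}\|\le1$.

Given partitions $S_a\sqcup S_{a'}=\{1,\dots,p\}$, let $U_a$ have the columns $u_{a,i}$ with $i\in S_a$. Define
$$P_w=\sum_{a\supseteq w}U_a[w]U_a[w]^T\preceq\kappa A_w.$$
Every term of (3.1) is allocated to one side. Hence, for $x\in\mathbb R^a$ and $y\in\mathbb R^{a'}$,
$$U_a^Tx=0,\quad U_{a'}^Ty=0\quad\Longrightarrow\quad x^TAy=0.\tag{3.2}$$

If the partitions come from Lemma 3.1 with $s=p$, the terms of $P_w$ that are not $\tau$-heavy have total trace at most $p\tau$. Their sum has at most $p$ eigenvalues above $\tau$. Therefore
$$\nu_\tau(P_w)\le p+\tfrac{p+1}2\log_2(1+2\kappa^3/\tau),\qquad\tau\in\{\tau_1,\tau_2\}.\tag{3.3}$$

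### 3.2. A factor in product form

The algorithm of [1] allows any symmetric factor of a small matrix at each node. A particular choice already gives the correct order of growth.

**Theorem 3.2.** *For any partitions $S_a\sqcup S_{a'}$, there is a factor $A=WW^T$ with $G_w\preceq2\kappa P_w$ for all $w$. Moreover, for $\epsilon>0$,*
$$q(A,\epsilon)\le p+(p+1)\log_2(7\kappa^3/\epsilon).$$

*Proof.* We construct factors $W_v$ of $A_v$ from the leaves upwards, starting with arbitrary ones. Let $v$ have children $a,a'$. For $b=a,a'$, put
$$e_{b,i}=W_b^{-1}u_{b,i},\qquad f_{b,i}=\sigma_ie_{b',i}-\Big(1-\sqrt{1-\sigma_i^2}\Big)e_{b,i}.$$
The $2p$ vectors $e_{b,i}$ are orthonormal by (3.1). Define
$$W_v=\operatorname{diag}(W_a,W_{a'})F_v,\qquad F_v=I+\sum_{b=a,a'}\sum_{i\in S_b}e_{b,i}f_{b,i}^T.$$
For $i\in S_b$, the matrix $F_v$ acts on the plane with basis $(e_{b',i},e_{b,i})$ as the lower Cholesky factor of $\begin{bmatrix}1&\sigma_i\\\sigma_i&1\end{bmatrix}$. It is the identity on the complement of these planes. Hence $W_vW_v^T=A_v$.

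Let $B_b$ have the columns $f_{b,i}$ with $i\in S_b$. These columns are orthogonal, have squared norm at most $2$, and are supported in the parent of $b$. Since $W_be_{b,i}=u_{b,i}$, the recursion unrolls to
$$W=D+\sum_bU_bB_b^T,\tag{3.4}$$
where $D$ is the block diagonal matrix of leaf factors. Only the terms with $b\supseteq w$ meet the block $[w,w^c]$. Thus, for $x\in\mathbb R^w$,
$$\|W[w,w^c]^Tx\|\le\sqrt2\sum_{b\supseteq w}\|U_b^Tx\|\le\sqrt{2\kappa}\,(x^TP_wx)^{1/2}.$$
This proves the first claim.

It follows that $W[a,a']$ has at most $\nu_\tau(P_a)$ singular values above $t$, where $\tau=t^2/(2\kappa)$. Choose the partitions by Lemma 3.1 with $\tau_1=\tau_2=\tau$, and use (3.3). ∎

**Remark 3.3.** Suppose that $n_0=\mathcal O(p)$. One run of the algorithm of [1] supplies the whitened blocks, and hence the vectors (3.1), in $\mathcal O(p^2n\log^2n)$ operations. The allocation costs $\mathcal O(pn\log n)$, and a second run produces $W$ in product form. By (3.4), each sibling block is then available as a product with inner dimension at most $p\kappa$. Truncating all of them by QR and SVD costs $\mathcal O(p^2n\log^3n)$.

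### 3.3. Cholesky factorization with sibling swaps

**Theorem 3.4.** *We have $q_\triangle(A,0)\le p\kappa$. For $\epsilon>0$,*
$$q_\triangle(A,\epsilon)\le2p+p\log_2(1+6\kappa^4\chi^{3/2}/\epsilon).$$

*Proof.* Fix an order for every pair of siblings, and let $L$ be the Cholesky factor in this order. Let $v^-$ be the set of indices preceding $v$, and put $\tilde P_v=A[v,v^-]A[v,v^-]^T$. This matrix is the sum of $A[v,b']A[v,b']^T$ over those $b\supseteq v$ that come after their sibling.

If $a'$ and $a$ are the first and second children of $v$, then
$$L[v,v^-]=A[v,v^-]L[v^-,v^-]^{-T},\qquad L[a,a']=\big(A[a,a']-G_v[a,a']\big)L[a',a']^{-T}.$$
Both inverses are diagonal blocks of $L^{-T}$, so they have norm at most $\sqrt\chi$. In particular $G_v\preceq\chi\tilde P_v$. Since $\operatorname{rank}\tilde P_v\le p(\kappa-1)$, the first claim follows. Also, $L[a,a']$ has at most $p+\nu_\tau(\tilde P_v)$ singular values above $t$, where $\tau=t\chi^{-3/2}$.

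Now apply Lemma 3.1 with $s=1$, taking for $u_{b,1}$ the vector of row norms of $A[b,b']/\sqrt p$. Put $b$ second when $S_b=\{1\}$. Each heavy term of $\tilde P_v$ has rank at most $p$, and the remaining terms have total trace at most $p\tau$. Hence $\nu_\tau(\tilde P_v)\le p+p\log_2(1+2\kappa^3/\tau)$. ∎

### 3.4. Exact factors of nearly minimal rank

For the remaining constructions, give $\mathbb R^n$ the inner product $\langle x,y\rangle=x^TAy$ with norm $|x|$. Then
$$|x|\le\|x\|\le\sqrt\chi\,|x|.$$
Until the end of Section 3, orthogonality refers to this inner product unless stated otherwise.

A factor $A=WW^T$ defines subspaces $K_w=W^{-T}\mathbb R^w$. They satisfy $\dim K_w=\#w$, and $K_v=K_a\oplus K_{a'}$ whenever $v$ has children $a,a'$. Conversely, every such family comes from a factor: take orthonormal bases of the leaf spaces as the columns of $W^{-T}$. Under this correspondence,
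$$\|W[a,b]^Tx\|=|\Pi_{K_b}x|\qquad(x\in\mathbb R^a).\tag{3.5}$$

**Theorem 3.5.** *We have $q(A,0)\le\frac12\lceil p/2\rceil\kappa+p$.*

*Proof.* Choose partitions with $\#S_a\le\lceil p/2\rceil$ for all $a$. Then $\operatorname{rank}P_v\le\lceil p/2\rceil(\kappa-1)$ at every non-leaf node. We construct the spaces from the root downwards, maintaining $\ker P_v\subseteq K_v$.

Let $v$ have children $a,a'$, and write $\hat x=\Pi_{K_v}x$. For $b=a,a'$, let $N_b=\{x\in\mathbb R^b:U_b^Tx=0\}$ and $M_b=\Pi_{K_v}N_b$. By (3.2),
$$\langle\hat x,\hat y\rangle=-\langle x-\hat x,y-\hat y\rangle\qquad(x\in N_a,\ y\in N_{a'}).\tag{3.6}$$
On $\mathbb R^v$, the map $x\mapsto x-\hat x$ has rank at most $r=\operatorname{rank}P_v$. So $M_a$ and $M_{a'}$ have at most $r$ nonzero principal cosines.

Lemma 2.1 with threshold $0$ gives $J_a,J_{a'}\subseteq K_v$ with $\dim J_b\le\#b$. Extend them to a decomposition $K_v=K_a\oplus K_{a'}$ with the required dimensions. For $x\in N_a$ we have $\hat x\in J_a\oplus J_{a'}$, and therefore
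$$\Pi_{K_{a'}}x=\Pi_{J_{a'}}\hat x.\tag{3.7}$$
Since $N_a$ has codimension at most $p$ in $\mathbb R^a$, (3.5) gives $\operatorname{rank}W[a,a']\le p+\lceil r/2\rceil$. This is at most the claimed bound.

Finally, let $x\in\ker P_a$. Then $x\in N_a\cap\ker P_v$, so $\hat x=x$, and (3.6) gives $x\perp M_{a'}$. By Lemma 2.1(2), $x\in J_a\subseteq K_a$. The same arguments apply to $a'$. ∎

### 3.5. Approximate factors with the improved constant

The preceding construction controls ranks but not norms. To control both, we start from the factor of Theorem 3.2 and modify it only by small rotations.

**Theorem 3.6.** *For $\epsilon>0$,*
$$q(A,\epsilon)\le\tfrac{p+1}4\log_2(1/\epsilon)+\mathcal O(p\log(\kappa\chi)).$$

*Proof.* Set
$$C=200\kappa^2,\qquad\eta=10^{-5}\kappa^{-4},\qquad\tau_1=\frac t{4C^2\chi},\qquad\tau_2=\frac{\eta^2}\chi,$$
and choose the partitions by Lemma 3.1. For $x\in\mathbb R^w$, write $[x]_w=(x^TP_wx)^{1/2}$. Then $[x]_w\le\sqrt\kappa\,|x|$, and $[x]_v\le[x]_w$ whenever $w\subseteq v$.

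Start with the spaces $K_w$ of the factor in Theorem 3.2. We visit the non-leaf nodes from the root downwards. On reaching a node $v$ of depth $k$, we will have
$$|x-\Pi_{K_v}x|\le200\kappa k\,[x]_v\qquad(x\in\mathbb R^v),\tag{3.8}$$
$$|\Pi_{K_v\ominus K_w}x|\le(1+k/\kappa)\sqrt{2\kappa}\,[x]_w\qquad(w\subseteq v,\ x\in\mathbb R^w).\tag{3.9}$$
Both hold at the root, by Theorem 3.2. The two constants never exceed $C$ and $3\sqrt\kappa$, respectively.

Let $v$ have children $a,a'$, and write $\hat x=\Pi_{K_v}x$. Every statement below about $a$ also applies with $a$ and $a'$ interchanged.

**Step 1: Isolate the weakly coupled directions.** The columns of $A_a^{-1}U_a$ are orthonormal. Let $Y_a$ be their span, so that $\mathbb R^a\ominus Y_a=\ker U_a^T$. Diagonalize the form $[\cdot]_a^2$ on this kernel in an orthonormal basis. Let $N_a$ be spanned by the basis vectors with $[x]_a\le\eta$, and $Z_a$ by the others.

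Nonzero vectors of $Z_a$ satisfy $[x]_a^2>\tau_2\|x\|^2$. Hence
$$\#a-\dim N_a\le p+\nu_{\tau_2}(P_a).\tag{3.10}$$
Decompose $x\in\mathbb R^a$ as $x_N+x_Z+x_Y$. Then $|x_Y|=\|U_a^Tx\|\le[x]_a$, so $[x_N+x_Z]_a\le2\sqrt\kappa\,[x]_a$. By the choice of basis,
$$[x_N]_a,\ [x_Z]_a\le2\sqrt\kappa\,[x]_a,\qquad|x_Z|\le[x_Z]_a/\eta.\tag{3.11}$$

**Step 2: Divide the coupling.** Put $M_a=\Pi_{K_v}N_a$. For $x\in N_a$, (3.8) gives $|x-\hat x|\le C\eta|x|$, and so $|\hat x|\ge|x|/2$. Identity (3.6) still holds. For $y\in N_{a'}$ it gives
$$|\langle\hat x,\hat y\rangle|\le C^2[x]_a\,\eta|y|\le[x]_a|\hat y|,\tag{3.12}$$
because $2C^2\eta\le1$.

By (3.8), the positive semidefinite form $\langle x-\hat x,y-\hat y\rangle$ on $\mathbb R^v$ has a matrix $G\preceq C^2P_v$. At most $r=\nu_{\tau_1}(P_v)$ eigenvalues of $G$ exceed $C^2\tau_1$. If $x\in N_a$ is Euclidean-orthogonal to the corresponding eigenvectors, then
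$$|\langle\hat x,\hat y\rangle|\le C^2\tau_1\|x\|\|y\|\le t\,|\hat x||\hat y|\qquad(y\in N_{a'}).$$
Thus at most $r$ principal cosines of $M_a,M_{a'}$ exceed $t$. Let $J_a,J_{a'}$ be given by Lemma 2.1. By (3.12) and Lemma 2.1(2),
$$|\Pi_{J_{a'}}\hat x|\le[x]_a\qquad(x\in N_a).\tag{3.13}$$

**Step 3: Rotate.** Every vector of $J_a$ has the form $z=\hat x-\Pi_{J_{a'}}\hat x$ with $x\in N_a$. Here $|z|\ge(1-C\eta-\eta)|x|\ge|x|/2$. By (3.9) and (3.13),
$$|\Pi_{K_{a'}}z|\le(3\sqrt\kappa+1)[x]_a\le8\sqrt\kappa\,\eta\,|z|.$$
Lemma 2.2 therefore applies in $K_v$ with $\theta=64\sqrt\kappa\,\eta$. Extend $Q$ by the identity on $K_v^\perp$, and replace $K_w$ by $K_w^+=QK_w$ for every $w\subsetneq v$.

**Step 4: Verify the invariants.** Since $J_a\subseteq K_a^+$ and $J_{a'}\subseteq K_{a'}^+$, identity (3.7) holds for the new spaces. For $x\in\mathbb R^a$, we combine it with (3.13), (3.9), (3.11) and the projector bound of Lemma 2.2:
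$$\begin{aligned}
|\Pi_{K_{a'}^+}x|&\le[x_N]_a+\big(3\sqrt\kappa\,[x_Z]_a+\theta|x_Z|\big)+|x_Y|\\
&\le\big(2\sqrt\kappa\,(1+67\sqrt\kappa)+1\big)[x]_a\le200\kappa\,[x]_a.
\end{aligned}$$
Adding this to (3.8) proves (3.8) at $a$.

Next let $w\subseteq a$ and $x\in\mathbb R^w$. By (2.1),
$$\begin{aligned}
|\Pi_{K_a^+\ominus K_w^+}x|&=|\Pi_{K_a\ominus K_w}Q^{-1}x|\\
&\le|\Pi_{K_a\ominus K_w}x|+\theta(3\sqrt\kappa+200\kappa)[x]_w.
\end{aligned}$$
Since $\theta(3\sqrt\kappa+200\kappa)\le\sqrt{2\kappa}/\kappa$, this proves (3.9) at $a$.

**Step 5: Count singular values.** Later rotations do not change $K_a^+$ or $K_{a'}^+$. Let $W$ be a factor belonging to the final family. By (3.5), (3.7) and Lemma 2.1(3),
$$\|W[a,a']^Tx\|\le t|\hat x|\le t\|x\|$$
on a subspace of $N_a$ of codimension at most $\lceil r/2\rceil$. By (3.10), the number of singular values of $W[a,a']$ above $t$ is at most
$$\big\lceil\nu_{\tau_1}(P_v)/2\big\rceil+p+\nu_{\tau_2}(P_a).$$
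Now apply (3.3), noting that only $\tau_1$ depends on $\epsilon$. ∎

Theorems 3.2, 3.4, 3.5 and 3.6 prove Theorem 1.1(a), where we use the exact factors when $\Lambda=\kappa$. Theorem 3.5 also gives the upper bound in Theorem 1.1(c).

## 4. Worst-case examples

Orthogonality is Euclidean in this section.

### 4.1. A matrix that forces rank growth in every factor

Put
$$m=\lfloor\Lambda-\log_2\Lambda\rfloor-9,\qquad k=m-\lceil2\log_2m\rceil.$$
We assume $m\ge7$, since otherwise $\Lambda$ is bounded and the lower bounds are trivial. Note that $m2^m\le2^{\Lambda-9}$.

Call the nodes of depth $m$ *cells*. Each cell $z$ has at least $mp$ indices. Choose $m$ disjoint groups of $p$ indices in $z$, and let $E_{z,1},\dots,E_{z,m}\in\mathbb R^{n\times p}$ be the corresponding columns of the identity. For a node $a$ of depth $1\le j\le m$, put
$$V_a=2^{-(m-j)/2}\sum_{\text{cells }z\subseteq a}E_{z,j}.$$
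Summing over all such nodes, define
$$A=I+\tfrac12\sum_aV_aV_{a'}^T.\tag{4.1}$$
The columns of all the $V_a$ together are orthonormal. Hence $h(A)=p$, $\|A\|=3/2$ and $\chi=3$.

**Theorem 4.1.** *The matrix (4.1) satisfies*
$$q(A,\epsilon)\ge\tfrac p4(m-3),\qquad q_\triangle(A,\epsilon)\ge p(k-2),\qquad q(A,0)\ge\tfrac12\lceil p/2\rceil k-p.$$

We first prove two lemmas. Fix $W$ with $\|A-WW^T\|\le\delta$, where $0\le\delta\le\frac32\epsilon$. Then
$$m2^m\delta\le2^{-8},\qquad\|W\|\le\sqrt2.$$
Let $q=h(W)$, and let $\bar q$ be the largest value of $\operatorname{rank}W[a,a']+\operatorname{rank}W[a',a]$. The first lemma shows that small HODLR rank forces the matrices $G_z$ to have few large eigenvalues on average.

**Lemma 4.2.** *If $v$ has depth $d\le m$, the mean of $\nu_{m\delta}(G_z)$ over the cells $z\subseteq v$ is at most $\bar q+p+2^{d-m}dq$.*

*Proof.* Let $w$ have children $a,a'$. Consider the pairs $x\in\mathbb R^a$, $y\in\mathbb R^{a'}$ with
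$$W[a,a']^Tx=0,\qquad W[a',a]^Ty=0,\qquad A[a',a]x=0.$$
They form a subspace of $\mathbb R^w$ of codimension at most $\bar q+p$. On this subspace, $x^TG_ax=x^TG_wx$ and $y^TG_{a'}y=y^TG_wy$.

Moreover, $W^Tx$ and $W^Ty$ have disjoint supports inside $w$. Therefore $x^TG_wy=x^T(WW^T-A)y$, and
$$x^TG_ax+y^TG_{a'}y\le(x+y)^TG_w(x+y)+\delta\|x+y\|^2.$$
By the min–max principle, for every $\tau\ge0$,
$$\nu_{\tau+\delta}(G_a)+\nu_{\tau+\delta}(G_{a'})\le\nu_\tau(G_w)+\bar q+p.$$
Iterate this from $v$ down to the cells, starting with $\tau=0$. The starting value satisfies $\nu_0(G_v)\le dq$, because $W[v,v^c]$ consists of $d$ pieces of sibling blocks. ∎

The second lemma shows that two siblings cannot both escape their coupling. For a cell $z$, let $\Gamma_z$ be the orthogonal projector onto the eigenspaces of $G_z$ with eigenvalues at most $m\delta$. For $a$ of depth $1\le j\le m$, put
$$\Gamma_a=\sum_{\text{cells }z\subseteq a}\Gamma_z,\qquad T_a=\Gamma_aV_a.$$

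**Lemma 4.3.** *For siblings of depth $1\le j\le m$,*
$$\|T_aT_{a'}^T\|\le\gamma_j:=2\delta+4\sqrt{2m\delta\,2^{m-j}}.$$
*Furthermore, $\sum_{j=1}^m\gamma_j<1$.*

*Proof.* Let $x\in\operatorname{ran}\Gamma_a$ and $y\in\operatorname{ran}\Gamma_{a'}$ be unit vectors, and put $\alpha=\sqrt{m\delta\,2^{m-j}}$. Summing over the $2^{m-j}$ cells of $a$ and using Cauchy–Schwarz,
$$\|W[a,a^c]^Tx\|\le\sum_{z\subseteq a}\|W[z,z^c]^Tx[z]\|\le\alpha.$$
The same bound holds for $y$, with $a'$ in place of $a$.

Thus $W^Tx$ has norm at most $\alpha$ outside $a$, and $W^Ty$ has norm at most $\alpha$ inside $a$. It follows that $|x^TAy|\le\delta+2\sqrt2\,\alpha$. Since $\Gamma_aA\Gamma_{a'}=\frac12T_aT_{a'}^T$, the first claim follows. Finally,
$$\sum_j\gamma_j\le2m\delta+\tfrac{\sqrt2}4\sum_{j\ge1}2^{-j/2}<1.\qquad∎$$

*Proof of Theorem 4.1.* We may assume $q\le pm$, since otherwise all three bounds hold. For a node $v$ of depth $k$, Lemma 4.2 then shows that some cell $z\subseteq v$ has
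$$\nu_{m\delta}(G_z)\le\bar q+2p.\tag{4.2}$$
Also, every cell satisfies
$$\nu_{m\delta}(G_z)=\#z-\operatorname{tr}\Gamma_z\ge\sum_{j=1}^m\big(p-\|\Gamma_zE_{z,j}\|_F^2\big).\tag{4.3}$$

*Arbitrary factors.* Let $a,a'$ have depth $j$. The matrices $T_a$ and $T_{a'}$ are contractions with disjoint row supports. By Lemma 4.3, their sum has squared spectral norm at most $1+\gamma_j$. This sum has $p$ columns, so
$$\|T_a\|_F^2+\|T_{a'}\|_F^2\le p(1+\gamma_j).$$
Now $\|T_a\|_F^2$ is the mean of $\|\Gamma_zE_{z,j}\|_F^2$ over the cells of $a$. The mean of (4.3) over all cells is therefore at least
$$\tfrac p2\sum_j(1-\gamma_j)\ge\tfrac p2(m-1).$$
Lemma 4.2 at the root gives $2q+p\ge\frac p2(m-1)$, which is the first bound.

*Exact factors.* Take $\delta=0$. Then $T_aT_{a'}^T=0$, so one of $T_a,T_{a'}$ has rank at most $\lfloor p/2\rfloor$. For every cell $z$ in that sibling, $\Gamma_zE_{z,j}$ is a contraction of rank at most $\lfloor p/2\rfloor$. The $j$th term of (4.3) is then at least $\lceil p/2\rceil$.

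Descend from the root to depth $k$, always choosing such a sibling. Every cell in the node reached has $\nu_0(G_z)\ge k\lceil p/2\rceil$. By (4.2), $k\lceil p/2\rceil\le2q+2p$.

*Triangular factors.* Here $\bar q=q$. Descend through nodes $a_1\supset\dots\supset a_k=v$ with $W[a_j',a_j]=0$. Then $W[v^c,v]=0$. For every cell $z\subseteq v$, it follows that
$$(WW^T)[z,v^c]=W[z,v^c]\,W[v^c,v^c]^T.$$
The corresponding block of $A$ is the restriction of $\frac12\sum_{j\le k}2^{-(m-j)/2}E_{z,j}V_{a_j'}^T$. It has $pk$ singular values of size at least $2^{-m/2-1}$.

Hence $W[z,v^c]$ has $pk$ singular values of size at least $(2^{-m/2-1}-\delta)/\sqrt2\ge2^{-m/2-2}$. Since $2^{-m-4}>m\delta$, we get $\nu_{m\delta}(G_z)\ge pk$. By (4.2), $pk\le q+2p$. ∎

Both $m$ and $k$ equal $\Lambda-\mathcal O(\log2\Lambda)$, so this completes the proof of Theorem 1.1.

**Remark 4.4.** The proof does not use that $W$ is square. The same lower bounds hold if $W$ has any number of columns, distributed among the leaves in any way.

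### 4.2. A matrix on which the usual factors fail

The logarithmic dependence on $\kappa$ in Section 3 does require a choice of factor. Let $d=\kappa-1-\lceil\log_2\kappa\rceil$, and assume $d\ge1$. Let $a_1\supset\dots\supset a_d=w$ be the last nodes of depths $1,\dots,d$.

For each $j\le d$, choose $p$ disjoint triples of indices. Each triple has one index in $a_j'$ and one in each child of $w$, and all $pd$ triples are disjoint. Let $A$ act on each triple as
$$\begin{bmatrix}1&c&c\\c&1&0\\c&0&1\end{bmatrix},\qquad c=\frac1{2\sqrt2},$$
and as the identity elsewhere. Then $h(A)=p$ and $\chi=3$.

The Cholesky factor and the square root decouple over the triples. The $(3,2)$ entries of the $3\times3$ factors are $-1/\sqrt{56}$ and $-(1-\cos15^\circ)/2$, respectively. In both factors, a block between the children of $w$ therefore has $pd=p\kappa-\mathcal O(p\log\kappa)$ singular values above $1/60$. Yet after every pair $a_j,a_j'$ is swapped, the exact Cholesky factor has HODLR rank $p$.

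## 5. Conclusion

The class of SPD-HODLR matrices of a given rank is not closed under symmetric factorization, however the factor is chosen. Up to an additive term $\mathcal O(p\log\log n)$, the unavoidable rank is of order $p\min\{\kappa,\log(1/\epsilon)\}$. This order is attained by the algorithm of [1] once the coupling directions have been allocated between siblings and the blocks truncated. For bounded condition number, large $p$ and $\Lambda\gg\log\kappa$, giving up triangularity reduces the worst-case rank by a factor close to four.

These results concern the HODLR format. The product form of [1] remains the more compact representation of an exact factor. Theorems 3.5 and 3.6 are existence results, and we have not given fast algorithms for their factors.

Three questions remain open: whether the term $\mathcal O(p\log\kappa)$ is needed at fixed $\epsilon$, whether the constant of Theorem 3.6 holds without dependence on $\chi$, and where between $p/4$ and $(p+1)/4$ the true constant lies for $\epsilon>0$.
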